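# Proving Asymptotic Normality in Partially Subsampled Multiple Instance Learning by Reduction to One Instance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whole-slide images are often analyzed as bags of instances in which few instances carry a label. For a Gaussian mixture model of such data, Yu, Li, Zhou and Wang (2026) showed that a subsampling-based maximum likelihood estimator is asymptotically normal. We give a short, self-contained proof of this theorem. A coupling removes the estimated subsampling rule, so every model calculation concerns a single instance. One identity for the log-likelihood of that instance gives the score, the Hessian and the limiting precision matrix. The same argument proves the companion theorems for the instance-based and bag-based estimators. It applies to the global maximizer over the unrestricted parameter space, and it needs neither a rate for the pilot estimator nor growing bags.

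## 1. Introduction

A whole-slide image of a lymph node is too large to be processed in one piece. It is therefore cut into many sub-images, called instances, which together form a bag. A diagnosis is usually available for the bag, whereas annotating every instance is expensive. This raises the question of how much is gained by annotating a selected subset.

Yu et al. (2026) answered this question for a Gaussian mixture model. Their instance-based maximum likelihood estimator (IMLE) uses all instance labels, and their bag-based estimator (BMLE) uses none. Their subsampling-based estimator (SMLE) uses labels selected with the help of a pilot estimate. Their main result, Theorem 3, is the asymptotic normality of the SMLE. Their Theorems 1 and 2 treat the IMLE and the BMLE, and the latter supplies the pilot. The three theorems and the comparison of their precision matrices are established in four separate appendices.

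Related work falls into two groups. The first concerns partially classified normal samples. O'Neill (1978) measured the information lost with the class labels by the information in a logistic regression; see also Ahfock and McLachlan (2020). This is a case of the missing information principle (Orchard and Woodbury, 1972; Louis, 1982). The second group concerns estimated sampling rules. Fithian and Hastie (2014) and Wang (2019) studied subsampled logistic regression, and Zrnic and Candès (2024) studied weighted estimators with actively collected labels. Ma and Candès (2026) handled an estimated rule by coupling and empirical process theory.

However, the SMLE differs from these settings. Its log-likelihood is not concave, its instances share bag labels, and its selection indicators are tied together by the pilot. The textbook limit theorems for maximum likelihood (van der Vaart, 1998, Chapter 5) do not apply directly either. They concern independent and identically distributed observations, and they take consistency and nonsingular information as hypotheses.

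We reduce the problem to a single instance by two observations.

1. The observed log-likelihood is the complete log-likelihood minus the logistic log-likelihood of the hidden labels. Differentiating this identity gives the precision matrix without computing any block of the mixture Hessian or of the score covariance.
2. The same identity shows that revealing one label changes the score by a conditionally centered term. Hence changing an $o(1)$ fraction of the selections is negligible even on the scale of the central limit theorem. One Cauchy–Schwarz inequality then removes the pilot, with no expansion in the pilot and no equicontinuity argument.

The three theorems and the two efficiency comparisons thus become one statement. The only limit theorems needed are the law of large numbers and the characteristic function argument for the classical central limit theorem.

The individual devices are not new. The first observation goes back to O'Neill (1978), and its second derivative is the formula of Louis (1982). Coupling selection indicators through common uniform variables appears in Fithian and Hastie (2014) and Zrnic and Candès (2024). Our consistency step is the argument of Wald (1949), with a compactification in the manner of Kiefer and Wolfowitz (1956); see also Chen (2017). Our contribution is to combine them into one short and complete proof. We know of no proof of the theorem other than the original. Its supplement was not available to us, so our comparison rests on the description in the main text of Yu et al. (2026). None of their results is used.

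Section 2 describes the model, and Section 3 states and discusses the theorems. Sections 4 and 5 contain closing remarks and a significance statement. All proofs are in the Appendix.

## 2. The Gaussian Mixture Model

There are $N$ independent bags with $M$ instances each, and we write $n=NM$. Bag $i$ has a binary label $Y_i$ with $P(Y_i=1)=\alpha\in(0,1)$. Given $Y_i$, the pairs $(A_{im},X_{im})\in\{0,1\}\times\mathbb R^p$, $1\le m\le M$, are independent, with
$$
P(A_{im}=1\mid Y_i)=\pi Y_i,\qquad X_{im}\mid (Y_i,A_{im})\sim N(\mu_{A_{im}},\Sigma).
$$
Here $p$ is fixed, $\pi\in(0,1)$, and $\Omega=\Sigma^{-1}$ is positive definite.

The true parameter is the column vector $\Theta=(\pi,\mu_1,\mu_0,\operatorname{vech}\Omega)$. A candidate value is written $\theta=(\pi',\mu_1',\mu_0',\operatorname{vech}\Omega')$, with $\Sigma'=(\Omega')^{-1}$. The parameter space consists of all $\theta$ with $0<\pi'<1$ and $\Omega'$ positive definite.

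Let $\phi_{\mu,\Sigma}$ be the $N(\mu,\Sigma)$ density and $\sigma(t)=e^t/(1+e^t)$. Let $D$ be the duplication matrix, so that $\operatorname{vec}H=D\operatorname{vech}H$ for symmetric $H$. Limits are taken along any sequence with $N\to\infty$ and arbitrary $M\ge1$. This includes the regime $\min(N,M)\to\infty$ of Yu et al. (2026).

## 3. Methodology

### 3.1. A Common Maximum Likelihood Estimator

Let $S_{im}$ indicate that instance $(i,m)$ is annotated, and put $Z_{im}=(Y_i,X_{im},A_{im},S_{im})$. The log-likelihood is $\mathcal L(\theta)=\sum_{i,m}\ell_\theta(Z_{im})$, where
$$
e^{\ell_\theta(y,x,a,s)}=
\begin{cases}
\phi_{\mu_0',\Sigma'}(x), & y=0,\\
\pi'\phi_{\mu_1',\Sigma'}(x)+(1-\pi')\phi_{\mu_0',\Sigma'}(x), & y=1,\ s=0,\\
a\pi'\phi_{\mu_1',\Sigma'}(x)+(1-a)(1-\pi')\phi_{\mu_0',\Sigma'}(x), & y=s=1.
\end{cases}
\tag{1}
$$
This is the function $\mathcal L^{\rm sub}$ of Yu et al. (2026).

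Let $\mathcal F$ be generated by all the $(Y_i,X_{im})$, together with any auxiliary randomness independent of the data. The instances are selected by
$$
S_{im}=Y_i\,\mathbf 1(U_{im}\le\widehat\gamma_{im}).
$$
The probabilities $\widehat\gamma_{im}\in[0,1]$ are $\mathcal F$-measurable. The $U_{im}$ are independent uniform variables on $(0,1)$, independent of $\mathcal F$ and the data jointly. We assume that a fixed Borel function $\gamma:\mathbb R^p\to[0,1]$ satisfies two conditions.

**(C1)** $\varepsilon_n=n^{-1}\sum_{i,m}E|\widehat\gamma_{im}-\gamma(X_{im})|\to0$.

**(C2)** Either $\mu_1\ne\mu_0$, or $\gamma>0$ on a set of positive Lebesgue measure.

The limit is described by one generic instance $Z=(Y,X,A,S)$. Here $(Y,X,A)$ has the law of $(Y_i,X_{im},A_{im})$, and $P(S=1\mid Y,X,A)=Y\gamma(X)$. Dots denote derivatives in $\theta$, evaluated at $\Theta$ unless an argument is shown. Define
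$$
t_\theta=\log\frac{\pi'\phi_{\mu_1',\Sigma'}(X)}{(1-\pi')\phi_{\mu_0',\Sigma'}(X)},\qquad
\widetilde\pi=Y\sigma(t_\Theta)=P(A=1\mid Y,X),\qquad \delta=\dot t .
$$
With $e_k=X-\mu_k$, the vector $\delta$ has blocks
$$
\frac1{\pi(1-\pi)},\qquad \Omega e_1,\qquad -\Omega e_0,\qquad -\tfrac12D^\top\operatorname{vec}(e_1e_1^\top-e_0e_0^\top).
$$
Finally, put
$$
\Omega^{\rm ins}=\operatorname{diag}\Big\{\frac{\alpha}{\pi(1-\pi)},\ \alpha\pi\Omega,\ (1-\alpha\pi)\Omega,\ \tfrac12D^\top(\Sigma\otimes\Sigma)D\Big\},
$$
$$
\Omega^\gamma=\Omega^{\rm ins}-E\big[\{1-\gamma(X)\}\,\widetilde\pi(1-\widetilde\pi)\,\delta\delta^\top\big].
\tag{2}
$$

**Theorem 1.** *Assume (C1) and (C2). Then $\Omega^\gamma$ is positive definite. With probability tending to one, $\mathcal L$ has a unique global maximizer $\widehat\Theta$. Moreover,*
$$
\sqrt{NM}\,(\widehat\Theta-\Theta)\to_d N\{0,(\Omega^\gamma)^{-1}\}.
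$$

The proof occupies Appendices A.1–A.5. The estimator may be defined arbitrarily when there is no unique maximizer. Condition (C2) holds exactly when the stated limit makes sense. Indeed, if it fails, then the $\pi$-component of $\dot\ell(Z)$ vanishes almost surely, and $\Omega^\gamma$ is singular by Lemma 1 below.

### 3.2. Instance-based and Bag-based Maximum Likelihood Estimators

Two constant rules satisfy (C1) trivially. With $\widehat\gamma_{im}=\gamma\equiv1$, the estimator is the IMLE and its asymptotic precision matrix is $\Omega^{\rm ins}$. With $\widehat\gamma_{im}=\gamma\equiv0$ and $\mu_1\neq\mu_0$, the estimator is the BMLE and its asymptotic precision matrix is
$$
\Omega^{\rm bag}=\Omega^{\rm ins}-E\{\widetilde\pi(1-\widetilde\pi)\delta\delta^\top\}.
\tag{3}
$$
These two cases are Theorems 1 and 2 of Yu et al. (2026). In particular, $\widehat\beta^{\rm bag}=\widehat\Omega^{\rm bag}(\widehat\mu_1^{\rm bag}-\widehat\mu_0^{\rm bag})$, formed from the components of the BMLE, is an $\mathcal F$-measurable consistent estimator of $\beta=\Omega(\mu_1-\mu_0)$.

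### 3.3. Subsampling-based Maximum Likelihood Estimator

The SMLE $\widehat\Theta^{\rm sub}$ corresponds to $\widehat\gamma_{im}=\sigma(\alpha_n+X_{im}^\top\widehat\beta)$. Here $\widehat\beta$ is a pilot estimator, and the number $\alpha_n$ controls the annotation budget. We let $\alpha_n\to\alpha_\infty\in[-\infty,\infty]$, which includes a fixed $\alpha_n$. With $\sigma(-\infty)=0$ and $\sigma(\infty)=1$, define
$$
\Omega^{\rm sub}=\Omega^{\rm bag}+E\{\sigma(\alpha_\infty+X^\top\beta)\,\widetilde\pi(1-\widetilde\pi)\delta\delta^\top\}.
\tag{4}
$$

**Theorem 2** (Theorem 3 of Yu et al., 2026). *Suppose that $\alpha_\infty>-\infty$ or $\mu_1\ne\mu_0$. For every $\mathcal F$-measurable pilot with $\widehat\beta\to_p\beta$,*
$$
\sqrt{NM}\,(\widehat\Theta^{\rm sub}-\Theta)\to_d N\{0,(\Omega^{\rm sub})^{-1}\}.
$$
*When $\mu_1\neq\mu_0$, one may take $\widehat\beta=\widehat\beta^{\rm bag}$, computed from the same data.*

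The proof is in Appendix A.5. Formulas (3) and (4) are the two efficiency differences reported by Yu et al. (2026), whose $\delta_1$ is our $\delta$. The limiting matrices therefore agree with theirs, and $\Omega^{\rm bag}\preceq\Omega^{\rm sub}\preceq\Omega^{\rm ins}$. The pilot may converge arbitrarily slowly, so it can also be computed from a reduced sample.

If $\mu_1\ne\mu_0$, then $\alpha_n$ need not converge. Let $\Omega_n^{\rm sub}$ be (4) evaluated at $\alpha_n$. Since (4) is continuous in the intercept on the compact set $[-\infty,\infty]$, applying Theorem 2 along subsequences gives $(n\Omega_n^{\rm sub})^{1/2}(\widehat\Theta^{\rm sub}-\Theta)\to_dN(0,I)$.

## 4. Concluding Remarks

Independence within a bag is used only for the central limit theorem in Lemma 3(b). The BMLE therefore stays consistent under any dependence within bags, provided that the bags are independent and each instance keeps the marginal law of Section 2. The rate and the limiting covariance can change under such dependence. We do not treat the limit theorem for spatially correlated features, which is Theorem 4 of Yu et al. (2026). Like theirs, our analysis keeps $p$ and $\pi$ fixed.

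## 5. Significance Statement

The limit theorem for the SMLE tells a pathologist how much precision a given annotation rule buys. The proof shows that each revealed label contributes the rank-one information $\widetilde\pi(1-\widetilde\pi)\delta\delta^\top$. It also shows why learning the rule from the same slides costs nothing to first order.

## Appendix A. Proofs

Conditions (C1) and (C2) are in force until the proof of Theorem 2. A function of $(y,x,a,s)$ has *polynomial growth* if it is bounded in norm by $C(1+\|x\|)^k$ for some constants $C$ and $k$.

### A.1. The Information in One Instance

Let $c_\theta=\ell_\theta(Y,X,A,Y)$ be the log-likelihood with the label revealed. Checking the three cases of (1) gives
$$
\ell_\theta(Z)=c_\theta-(1-S)\{At_\theta-Y\log(1+e^{t_\theta})\}.
\tag{5}
$$
Put $R=A-\widetilde\pi$. Differentiating (5) at $\Theta$ yields
$$
\dot\ell=\dot c-(1-S)R\,\delta,\qquad
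\ddot\ell=\ddot c-(1-S)R\,\ddot t+(1-S)\widetilde\pi(1-\widetilde\pi)\delta\delta^\top .
\tag{6}
$$
Both $c_\theta$ and $t_\theta$ are polynomials in $X$ with coefficients smooth in $\theta$. The first three derivatives of $\log(1+e^t)$ are bounded. Hence $\ell_\theta$ and its first three derivatives have polynomial growth, uniformly on compact sets of parameters.

**Lemma 1.** *We have $E(\dot\ell\mid Y)=0$ and $E(\dot\ell\dot\ell^\top)=-E\ddot\ell=\Omega^\gamma$.*

*Proof.* The residual $e=X-\mu_A$ is $N(0,\Sigma)$ and independent of $(Y,A)$. The blocks of $\dot c$ are
$$
\frac{A-\pi Y}{\pi(1-\pi)},\qquad A\Omega e,\qquad (1-A)\Omega e,\qquad \tfrac12D^\top\operatorname{vec}(\Sigma-ee^\top),
$$
so $E(\dot c\mid Y)=0$. The off-diagonal blocks of $\ddot c$ are zero or linear in $e$, so they have mean zero. The diagonal blocks of $-\ddot c$ are
$$
\frac A{\pi^2}+\frac{Y-A}{(1-\pi)^2},\qquad A\Omega,\qquad(1-A)\Omega,\qquad \tfrac12D^\top(\Sigma\otimes\Sigma)D .
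$$
The usual information identity for the Bernoulli and normal families now gives $E(\dot c\dot c^\top)=-E\ddot c=\Omega^{\rm ins}$.

Given $(Y,X,S)$, the variable $R$ has mean zero and variance $\widetilde\pi(1-\widetilde\pi)$. Taking expectations in (6) gives $E(\dot\ell\mid Y)=0$ and $-E\ddot\ell=\Omega^\gamma$. On $\{S=0\}$, the score $\dot\ell$ is a function of $(Y,X)$. The two terms of $\dot c=\dot\ell+(1-S)R\delta$ are therefore uncorrelated. Thus
$$
E(\dot\ell\dot\ell^\top)=\Omega^{\rm ins}-E\{(1-S)R^2\delta\delta^\top\}=\Omega^\gamma. \qquad\square
$$

### A.2. Identifiability

We extend (1) to $\pi'\in[0,1]$ and to $\mu_1'$ in the one-point compactification $\mathbb R^p\cup\{\infty\}$, by setting $\phi_{\infty,\Sigma'}=0$. On this extended parameter space, $\theta\mapsto\ell_\theta(z)\in[-\infty,\infty)$ is continuous for every $z$.

**Lemma 2.** *(a) If an extended parameter $\theta$ satisfies $\ell_\theta(Z)=\ell_\Theta(Z)$ almost surely, then $\theta=\Theta$.*

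*(b) If $h^\top\dot\ell(Z)=0$ almost surely, then $h=0$. Hence $\Omega^\gamma$ is positive definite.*

*Proof.* Write $h=(h_\pi,h_1,h_0,\operatorname{vech}H)$ with $H$ symmetric, and consider first the event $\{Y=0\}$. In (a), two normal densities agree, so $(\mu_0',\Omega')=(\mu_0,\Omega)$. In (b), the polynomial $h_0^\top\Omega e+\{\operatorname{tr}(H\Sigma)-e^\top He\}/2$ in $e$ vanishes, so $h_0=0$ and $H=0$. Abbreviate $\phi_{\mu,\Sigma}$ to $\phi_\mu$.

Suppose that $P(S=1)>0$. The event $\{S=A=1\}$ shows that, on a set of $x$ of positive Lebesgue measure,
$$
\text{(a)}\ \ \pi'\phi_{\mu_1'}(x)=\pi\phi_{\mu_1}(x),\qquad
\text{(b)}\ \ h_\pi/\pi+h_1^\top\Omega(x-\mu_1)=0 .
$$
In (a), both sides are then positive, and their log-ratio is affine with slope $\Omega(\mu_1'-\mu_1)$. An affine function that vanishes on a set of positive measure is zero. This proves both claims.

Otherwise $S=0$ almost surely, and $\mu_1\ne\mu_0$ by (C2). The event $\{Y=1\}$ and continuity show that, for all $x$,
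$$
\text{(a)}\ \ \pi'(\phi_{\mu_1'}-\phi_{\mu_0})=\pi(\phi_{\mu_1}-\phi_{\mu_0}),\qquad
\text{(b)}\ \ h_\pi\frac{\phi_{\mu_0}}{\phi_{\mu_1}}=h_\pi+\pi h_1^\top\Omega(x-\mu_1).
$$
Densities $\phi_\mu$ with distinct finite means are linearly independent, because the exponentials $\exp(x^\top\Omega\mu)$ are. In (a), $\phi_{\mu_1}$ must therefore occur on the left. Hence $\mu_1'=\mu_1$, and then $\pi'=\pi$. In (b), the ratio $\phi_{\mu_0}/\phi_{\mu_1}$ is positive and nonconstant, so it is not affine. Hence $h_\pi=0$, and then $h_1=0$.

Positive definiteness follows because $h^\top\Omega^\gamma h=E(h^\top\dot\ell)^2$ by Lemma 1. $\square$

### A.3. Removing the Pilot

**Lemma 3.** *(a) For every Borel function $g$ of polynomial growth, $n^{-1}\sum_{i,m}g(Z_{im})\to_pEg(Z)$.*

*(b) We have $n^{-1/2}\dot{\mathcal L}(\Theta)\to_dN(0,\Omega^\gamma)$.*

*Proof.* Using the same uniform variables, put $S_{im}^*=Y_i\mathbf 1\{U_{im}\le\gamma(X_{im})\}$ and $Z_{im}^*=(Y_i,X_{im},A_{im},S_{im}^*)$. The variable $|S_{im}-S_{im}^*|$ is an indicator with mean at most $E|\widehat\gamma_{im}-\gamma(X_{im})|$. For any $G\geq0$ of polynomial growth, the Cauchy–Schwarz inequality gives
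$$
n^{-1}\sum_{i,m}E\{|S_{im}-S_{im}^*|\,G(X_{im})\}\le\{\varepsilon_n\,EG(X)^2\}^{1/2}\to0 .
\tag{7}
$$

(a) By (7), we may replace $Z_{im}$ by $Z_{im}^*$. For each $m$, the variables $Z_{1m}^*,\dots,Z_{Nm}^*$ are independent copies of $Z$. The triangle inequality over $m$ and the $L^1$ law of large numbers give
$$
E\Big\|n^{-1}\sum_{i,m}g(Z_{im}^*)-Eg(Z)\Big\|\le E\Big\|N^{-1}\sum_ig(Z_{i1}^*)-Eg(Z)\Big\|\to0 .
$$

(b) Let $R_{im}$ and $\delta_{im}$ be the values of $R$ and $\delta$ at instance $(i,m)$. By (6),
$$
\dot{\mathcal L}(\Theta)-\sum_{i,m}\dot\ell(Z_{im}^*)=\sum_{i,m}(S_{im}-S_{im}^*)R_{im}\delta_{im}.
$$
Condition on $\mathcal F$ and all the $U_{im}$. The $R_{im}$ are then independent, centered and bounded by one, and the other factors are fixed. The expected squared norm of the right side is thus at most $\sum_{i,m}E\{|S_{im}-S_{im}^*|\,\|\delta_{im}\|^2\}$. This is $o(n)$ by (7).

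Now condition only on $Y_1,\dots,Y_N$, and let $\widehat\alpha$ be their mean. The vectors $\dot\ell(Z_{im}^*)$ are then independent, and they are centered by Lemma 1. Exactly $n\widehat\alpha$ of them have the law of $\dot\ell$ given $Y=1$. The others have the law of $\dot\ell$ given $Y=0$. Let $V_1$ and $V_0$ be the covariances of these two fixed laws.

For fixed $v$, the two characteristic functions at $v/\sqrt n$ equal $\exp\{-v^\top V_yv/(2n)+o(1/n)\}$. The conditional characteristic function of $n^{-1/2}\sum_{i,m}\dot\ell(Z_{im}^*)$ is therefore
$$
\exp\big[-\tfrac12v^\top\{\widehat\alpha V_1+(1-\widehat\alpha)V_0\}v+o(1)\big].
$$
We have $\widehat\alpha\to_p\alpha$, and $\alpha V_1+(1-\alpha)V_0=\Omega^\gamma$ by Lemma 1. Bounded convergence completes the proof. $\square$

### A.4. Global Consistency

**Lemma 4.** *Fix $r>0$. With probability tending to one, $\mathcal L(\theta)<\mathcal L(\Theta)$ for all $\theta$ with $\|\theta-\Theta\|\ge r$.*

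*Proof.* The negative bags confine $(\mu_0',\Omega')$ to a compact set. Indeed, (1) gives
$$
2\ell_\theta(z)\le\log|\Omega'|-(1-y)(x-\mu_0')^\top\Omega'(x-\mu_0').
$$
Let $W_{im}=(1,X_{im}^\top)^\top$. By Lemma 3(a), the matrix $n^{-1}\sum_{i,m}(1-Y_i)W_{im}W_{im}^\top$ has a positive definite limit. So for some $\kappa>0$ it dominates $\kappa I$ with probability tending to one. Since $X_{im}-\mu_0'=(-\mu_0',I_p)W_{im}$, on this event we have, for all $\theta$,
$$
2n^{-1}\mathcal L(\theta)\le\log|\Omega'|-\kappa\operatorname{tr}\Omega'-\kappa\,\mu_0'^\top\Omega'\mu_0' .
\tag{8}
$$
Let $K$ be the set of $(\mu_0',\Omega')$ at which the right side is at least $2E\ell_\Theta-1$. The function $\log\lambda-\kappa\lambda$ is bounded above and tends to $-\infty$ at $0$ and $\infty$. Hence, on $K$, the eigenvalues of $\Omega'$ stay away from $0$ and $\infty$, and $\mu_0'$ is bounded. Thus $K$ is compact. Since $n^{-1}\mathcal L(\Theta)\to_pE\ell_\Theta$, inequality (8) settles all $\theta$ with $(\mu_0',\Omega')\notin K$.

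It remains to apply Wald's argument on the compact metrizable space
$$
\mathcal K=[0,1]\times(\mathbb R^p\cup\{\infty\})\times K,
$$
on which $\ell_\theta(z)$ is bounded above by a constant. Fix $\theta\in\mathcal K$ with $\theta\ne\Theta$, and put $\rho=\exp\{\ell_\theta(Z)-\ell_\Theta(Z)\}$. By (1),
$$
E(\rho\mid Y=0)=1,\qquad E(\rho\mid Y=1)=\int\{\pi'\phi_{\mu_1',\Sigma'}+(1-\pi')\phi_{\mu_0',\Sigma'}\}\,dx\le1 .
$$
Now $\log\rho\le\rho-1$, with equality only at $\rho=1$. Lemma 2(a) therefore gives $E\ell_\theta<E\ell_\Theta$.

For an open ball $B$ of $\mathcal K$ around $\theta$, put $g_B=\sup_{\vartheta\in B}\ell_\vartheta$. This function is Borel, since the supremum may be taken over a countable dense subset. It has polynomial growth, since it is bounded above and $B$ contains a point of the original parameter space. As $B$ shrinks, $g_B$ decreases to $\ell_\theta$. By monotone convergence, $Eg_B<E\ell_\Theta$ for some $B$. For this ball, Lemma 3(a) gives
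$$
\sup_{\vartheta\in B}\mathcal L(\vartheta)\le\sum_{i,m}g_B(Z_{im})<\mathcal L(\Theta)
$$
with probability tending to one. Finitely many such balls cover the compact set $\mathcal K\setminus\{\theta:\|\theta-\Theta\|<r\}$. $\square$

### A.5. Proofs of the Theorems

*Proof of Theorem 1.* The matrix $\Omega^\gamma$ is positive definite by Lemma 2(b). Apply Lemma 3(a) to $\ddot\ell$ and to a polynomial bound on the third derivatives near $\Theta$. Together with Lemma 1, this gives a constant $C$ such that
$$
\|n^{-1}\ddot{\mathcal L}(\theta)+\Omega^\gamma\|\le C\|\theta-\Theta\|+o_p(1)
\tag{9}
$$
uniformly in a fixed neighborhood of $\Theta$.

Consequently, with probability tending to one, $\mathcal L$ is strictly concave on a sufficiently small fixed closed ball around $\Theta$. By Lemma 4, with probability tending to one, its maximizer $\widehat\Theta$ on that ball is an interior point and is the unique global maximizer. Since $r$ is arbitrary in Lemma 4, we also have $\widehat\Theta\to_p\Theta$.

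The equation $\dot{\mathcal L}(\widehat\Theta)=0$ gives
$$
n^{-1/2}\dot{\mathcal L}(\Theta)=\Big[-\int_0^1n^{-1}\ddot{\mathcal L}\{\Theta+u(\widehat\Theta-\Theta)\}\,du\Big]\sqrt n\,(\widehat\Theta-\Theta).
$$
By (9), the matrix in brackets tends to $\Omega^\gamma$ in probability. Lemma 3(b) and Slutsky's theorem finish the proof. $\square$

*Proof of Theorem 2.* Take $\gamma(x)=\sigma(\alpha_\infty+x^\top\beta)$. Then (C2) holds, and $\Omega^\gamma=\Omega^{\rm sub}$ by (2)–(4). Since $\sigma$ is 1-Lipschitz,
$$
n^{-1}\sum_{i,m}|\widehat\gamma_{im}-\sigma(\alpha_n+X_{im}^\top\beta)|\le\|\widehat\beta-\beta\|\;n^{-1}\sum_{i,m}\|X_{im}\|=o_p(1).
$$
The left side is at most one, so its mean tends to zero. Also $E|\sigma(\alpha_n+X^\top\beta)-\gamma(X)|\to0$ by bounded convergence. Thus (C1) holds, and Theorem 1 applies. When $\mu_1\ne\mu_0$, the pilot $\widehat\beta^{\rm bag}$ is consistent by the case $\gamma\equiv0$ of Theorem 1, which involves no pilot. $\square$

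## References

Ahfock, D. and McLachlan, G. J. (2020). An apparent paradox: a classifier based on a partially classified sample may have smaller expected error rate than that if the sample were completely classified. *Statistics and Computing* **30**, 1779–1790.

Chen, J. (2017). Consistency of the MLE under mixture models. *Statistical Science* **32**, 47–63.

Fithian, W. and Hastie, T. (2014). Local case-control sampling: efficient subsampling in imbalanced data sets. *Annals of Statistics* **42**, 1693–1724.

Kiefer, J. and Wolfowitz, J. (1956). Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. *Annals of Mathematical Statistics* **27**, 887–906.

Louis, T. A. (1982). Finding the observed information matrix when using the EM algorithm. *Journal of the Royal Statistical Society, Series B* **44**, 226–233.

Ma, V. L. and Candès, E. J. (2026). Optimized labeling resource allocation for prediction-assisted inference via OPAL. arXiv:2606.03211.

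O'Neill, T. J. (1978). Normal discrimination with unclassified observations. *Journal of the American Statistical Association* **73**, 821–826.

Orchard, T. and Woodbury, M. A. (1972). A missing information principle: theory and applications. *Proceedings of the Sixth Berkeley Symposium on Mathematical Statistics and Probability* **1**, 697–715.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Wald, A. (1949). Note on the consistency of the maximum likelihood estimate. *Annals of Mathematical Statistics* **20**, 595–601.

Wang, H. (2019). More efficient estimation for logistic regression with optimal subsamples. *Journal of Machine Learning Research* **20**(132), 1–59.

Yu, B., Li, X., Zhou, J. and Wang, H. (2026). Detecting breast carcinoma metastasis on whole-slide images by partially subsampled multiple instance learning. arXiv:2604.17254.

Zrnic, T. and Candès, E. J. (2024). Active statistical inference. arXiv:2403.03208.
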